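# Sample Limits of Common-DAG Edge Certificates from Single and Joint Covariance Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026) certifies edges of a confounded linear model from single-target covariance changes, with sample order $s^{-2}$ for an edge of strength $s$ in a four-node family. We bound how far such guarantees extend. Consider Gaussian models on $p$ variables that are well conditioned under both hypotheses. Let the true covariances lie on a fixed rational grid, and let the queried coefficient have magnitude at least $1/8$ in every compatible DAG. With one target per experiment, $O(p^3)$ observations per cell certify the edge. With two targets, the worst-case requirement is $2^{2^{\Theta(p)}}$, even when the whole coefficient matrix is identified. With at most $k\ge2$ targets, its double logarithm lies between $\Omega(kp)$ and $O(\min\{kp\log p,p^2\})$. For single targets, pure variance shifts raise the sample order from $s^{-2}$ to $s^{-4}$. Without further parent information, two edges in each of Li's connected benchmark graphs therefore need more than $1.5\times10^8$ observations per cell.

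## 1 Introduction

An experiment on a confounded system can change a target's error variance together with its correlations with other errors. Li (2026) shows that one such change leaves at most two candidates for a response column. This finite structure supports exact graph decisions and finite-sample edge certificates. The accompanying power guarantee concerns a four-node family.

We ask how many observations an identified edge can require in a general design. We fix the conditioning, the precision of the covariances and the strength of the edge. The remaining parameters are the dimension $p$ and the largest number $k$ of variables targeted together.

The answer has three parts. First, every single-target design has polynomial sample cost, although the dependence on edge strength can be an inverse fourth power. Second, two simultaneous targets can force $2^{2^p}$ observations. At $p=10$, a uniquely identified edge with coefficient $1/8$ can need more than $10^{308}$. Third, this growth is close to the worst possible. The double logarithm of the cost has order $p$ at $k=2$ and order $p^2$ when $k$ is proportional to $p$. In between, it has order $kp$ up to a factor $\log p$.

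The two-target example only combines changes that Li's model already permits. Performing those changes in separate cells restores polynomial cost.

## 2 Model and related work

Let $X=BX+E$, with $B$ acyclic and zero on the diagonal. The entry $B_{wu}$ is the coefficient of $u\to w$. Put $W=I-B$, $A=W^{-1}$ and $a_j=Ae_j$. The errors $E$ may be arbitrarily correlated. Matrix norms are operator norms, $|\cdot|$ is Euclidean length, and $C,c$ denote positive absolute constants.

A design consists of known nonempty target sets $J_1,\dots,J_m$. Its *width* is $\max_g|J_g|$. The cell covariances are $\Sigma=(\Sigma_0,\dots,\Sigma_m)$, with control $\Sigma_0$ and contrasts $S_g=\Sigma_g-\Sigma_0$. An acyclic $B$ is *compatible* when

$$[WS_gW^\top]_{-J_g,-J_g}=0\qquad(g=1,\dots,m).\tag{1}$$

Width one is Li's model without root or parent restrictions. The rows of $W$ outside $J_g$ span the orthogonal complement of $\{a_j:j\in J_g\}$. If $\Pi_g$ is the orthogonal projector onto that complement, (1) reads

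$$\Pi_gS_g\Pi_g=0.\tag{2}$$

Call $(B,\Sigma)$ *regular* if $B$ is compatible, $\|W\|,\|A\|\le2$, and every $\Sigma_g$ has spectrum in $[1/2,2]$. Call $\Sigma$ regular if it belongs to such a pair. The null class $\mathcal H_0$ contains the covariances of all regular pairs with $B_{wu}=0$. Upper bounds need some restriction of this kind, since unbounded missing-edge models can approximate an identified edge arbitrarily well (Li, Appendix K.6). Our lower bounds also hold for every larger null class.

Cell $g$ supplies $n$ independent $N(0,\Sigma_g)$ observations, independently across cells. A *certificate* is a test that reports the edge with probability at most $1/20$ throughout $\mathcal H_0$. Let $n^*(\Sigma)$ be the least $n$ at which some certificate has power at least $1/2$ at $\Sigma$. The test may be tailored to $\Sigma$ and may use unlimited computation.

LLC handles joint surgical interventions through linear equations (Hyttinen et al., 2012). The backShift method uses diagonal changes in the error covariance (Rothenhäusler et al., 2015). Equation (1) also allows changed correlations between targets and nontargets. Our doubly exponential example uses this freedom.

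Schulman and Srivastava (2016) give ill-conditioned identification problems in semi-Markovian models. Sankararaman et al. (2019) obtain arbitrarily large condition numbers in a linear model by approaching a nonidentifiable parameter. Our hard instances have fixed precision, so their difficulty comes from the dimension.

The closest construction is that of Dörfler et al. (2024). They store the unknowns of a quadratic system in the coefficients entering one node of a known mixed graph, and deduce hardness of identification. We use the same storage idea, with an unknown graph and with equations imposed by experiments. Gu et al. (2025) prove NP-hardness of linear invariant prediction. Both hardness results concern computation.

Repeated powering is the classical extremal example for the effective Nullstellensatz and for Łojasiewicz inequalities (Brownawell, 1987; Kollár, 1999). Fourth-root rates are familiar from singular mixtures (Chen, 1995). Our upper bound combines quantifier elimination (Basu et al., 2006) with maximum-determinant bases (Awerbuch and Kleinberg, 2008). Its new step reduces $p^2$ unknown coefficients to $O(kp)$ parameters, for any number of experiments.

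**Table 1. Results, conditions and proofs.**

| Result | Conditions | Proof |
|---|---|---|
| Polynomial separation | Width one, regularity, edge and candidate margins | Theorem 2, Appendix B |
| Sample order $s^{-4}$ | Variance shift at the tail of the edge | Proposition 1, Section 4.2 |
| Doubly exponential lower bound | Constructed design of width $2\le k\le p-2$ | Theorem 3, Appendix C |
| Doubly exponential upper bound | Any design, regular grid covariances, necessary edge | Theorem 4, Appendix D |
| Hardness of exact decisions | Rational input, widths one to three | Proposition 2, Appendix E |

## 3 Sample order by target width

Let $N(p,k)$ be the supremum of $n^*(\Sigma)$ over designs of width at most $k$, queries $u\to w$ and regular $\Sigma$ with two properties:

- All covariance entries are integer multiples of $1/512$.
- Every compatible matrix has $|B_{wu}|\ge1/8$.

The first condition excludes examples that are hard merely because an experiment is very weak.

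**Theorem 1. Worst-case cost of a strong identified edge.** Let $p\ge4$. Then

$$N(p,1)\le Cp^3,\qquad p\le\log_2\log_2N(p,2)\le Cp.$$

For every $2\le k\le p$,

$$\frac{kp}{24}\le\log_2\log_2N(p,k)\le C\min\{kp\log p,\;p^2\}.$$

The proofs work with the distance to the null class,

$$\Delta(\Sigma)=\inf_{\Sigma'\in\mathcal H_0}\ \max_{0\le g\le m}\|\Sigma_g-\Sigma'_g\|.$$

**Lemma 1. Separation and sample size.**

(a) If $\Sigma$ is regular and $\Delta(\Sigma)>0$, then $n^*(\Sigma)\le C\{p+\log(m+1)\}\Delta(\Sigma)^{-2}$.

(b) Suppose $\Sigma'$ differs from $\Sigma$ in one cell, where $\Sigma'_g=\Sigma_g-bb^\top$ and $0<\tau:=b^\top\Sigma_g^{-1}b\le1/3$. A test that reports with probability at most $1/20$ at $\Sigma'$ and at least $1/2$ at $\Sigma$ needs $n\ge\tau^{-2}$.

Appendix A proves this standard lemma and derives Theorem 1 from Theorems 2–4.

## 4 Single targets and the fourth-power sample order

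### 4.1 Stability of response candidates

At width one, (1) gives $S_g=a_jh^\top+ha_j^\top$ for target $j$ and some $h$. Following Li, call $x$ a *candidate* for $j$ if $x_j=1$ and some nonzero contrast with target $j$ has the form $xh^\top+hx^\top$.

Let $\mu$ be the smallest norm of a nonzero contrast. Choose $\nu\in(0,1]$ such that, for all $i,j$, distinct members of

$$\{0\}\cup\{x_i:x\text{ is a candidate for }j\}$$

differ by at least $\nu$.

**Theorem 2. Polynomial separation at width one.** Let $\Sigma$ be regular for a design of width one. If every compatible matrix has $|B_{wu}|\ge s>0$, then

$$\Delta(\Sigma)\ge c\,\mu\min\{\nu^2,s^2/p\}.$$

If the covariance entries lie in $Q^{-1}\mathbb Z$ for a positive integer $Q$, then $\mu\ge1/Q$ and one can take $\nu=(2Q)^{-C}$.

The design may omit or repeat targets. Appendix B rounds the columns of a nearby null model to exact candidates. The rounded matrix is compatible, and its queried coefficient is small.

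### 4.2 Variance shifts

The resulting sample order $s^{-4}$ is attained when the two factors of a contrast coincide. They are separated in Li's four-node family.

**Proposition 1. Second-order removal of an edge.** Let $B$ be compatible with $\Sigma$ at width one, and put $s=B_{wu}\ne0$. Suppose $u$ is targeted only in cell $g$, with $S_g=\rho a_ua_u^\top$ and $\rho>0$. Define

$$W'=(I+se_we_u^\top)W,\qquad\Sigma'_g=\Sigma_g-\rho s^2a_wa_w^\top,$$

and keep the other cells. Then $B'=I-W'$ is acyclic, has $B'_{wu}=0$ and satisfies (1) for $\Sigma'$.

**Proof.** Both factors of $W'$ are unit triangular in a topological order of $B$, and $W'_{wu}=-s+s=0$. The only changed response column is $a'_u=a_u-sa_w$. The new contrast equals $a'_uh^\top+ha_u'^\top$ with $h=\rho(a_u+sa_w)/2$. ∎

For example, take $B=se_we_u^\top$ with $0<s\le1/4$. Put $\Sigma_0=I$ and $\Sigma_j=I+a_ja_j^\top/4$ for every $j$. Each target has one candidate, so $B$ is the only compatible matrix. Both pairs in Proposition 1 are regular, and $\mu=1/4$, $\nu=s$, $\tau\le s^2/4$. Lemma 1 and Theorem 2 give

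$$16s^{-4}\le n^*(\Sigma)\le Cp^3s^{-4}.$$

### 4.3 Connected benchmark graphs

Li's Section 6.2 verifies population identification for connected graphs on 16, 32 and 64 nodes. It does not claim sampled recovery of their downstream edges. In these graphs, the last core node points to two added nodes with coefficient $s=1/64$. Its only experiment is a variance shift with $\rho\le1/4$.

Let $z$ be either of those children. Its response is supported on the added coordinates, where $a_z=e_z+Da_z$ for a strictly triangular $D$ with $\|D\|\le1/2$. The two summands are orthogonal, so $|a_z|^2\le4/3$. The control covariance is block diagonal with an identity block on these coordinates, and $\Sigma_g\succeq\Sigma_0$. Proposition 1 therefore gives $\tau\le s^2/3$.

Only row $z$ changes, so Li's indegree restriction on the core still holds. Without parent information for $z$, every test of level $1/20$ on Li's missing-edge class needs

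$$n\ge9\cdot2^{24}>1.5\times10^8$$

for power $1/2$. This is 288 times the largest budget in that paper's power study.

## 5 Unique identification and a nearly indistinguishable missing-edge model

Two targets can impose a squaring equation. Raise the error variance at $j$ while changing the error covariance of $j'$ and $w$. The variance of $E_w+yE_j+y'E_{j'}$ then changes by a multiple of $y^2-y'$. A chain of these equations ending in zero forces every coefficient to vanish. A constant initial coefficient violates only the last equation, and by a doubly exponentially small amount. Larger target sets let this chain pass through $k-1$ structural rows.

Fix $2\le k\le p-2$, and put $\ell=k-1$ and $q=p-\ell\ge3$. Let $U$ be the first $q$ coordinates and $T$ the last $\ell$. For a query with $u\in U$ and $w\in T$, label $T=\{w_1,\dots,w_\ell\}$ with $w_1=w$. Label $U$ by residues modulo $q$, with $u_0=u$, and put $u(i,t)=u_{t-i}$.

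**Table 2. Cells of the construction.**

| Cell | Indices | Targets $J$ | Form $F(r)$ |
|---|---|---|---|
| Late pin | $v\in T$ | $\{v\}$ | $0$ |
| Early pin | $j\in U$ | $T\cup\{j\}$ | $r_j^2$ |
| Zero | $1\le i\le\ell$, $j=u(i,0)$ | $(T\setminus\{w_i\})\cup\{j\}$ | $r_j^2$ |
| Square | $1\le i\le\ell$, $1\le t\le q-2$, $j=u(i,t)$, $j'=u(i,t+1)$ | $(T\setminus\{w_i\})\cup\{j,j'\}$ | $r_j^2-r_{j'}r_{w_i}$ |
| Link | $1\le i<\ell$, $j=u(i,q-1)$, $j'=u(i,0)$ | $(T\setminus\{w_i,w_{i+1}\})\cup\{j,j'\}$ | $r_jr_{w_{i+1}}-r_{j'}r_{w_i}$ |
| Terminal | $j=u(\ell,q-1)$ | $(T\setminus\{w_\ell\})\cup\{j\}$ | $r_j^2$ |

There are $p+\ell q\le kp$ experimental cells, each with at most $k$ targets. Given $B_*$ with response matrix $A_*$, define symmetric matrices $M_g$ and covariances by

$$r^\top M_gr=F_g(r)+\sum_{v\in J_g\cap T}r_v^2,\qquad\Sigma_0=I,\qquad\Sigma_g=I+\tfrac14A_*M_gA_*^\top.\tag{3}$$

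**Theorem 3. Doubly exponential cost under unique identification.** Let $2\le k\le p-2$ and $L=(k-1)(p-k-1)$. Let $B_*$ be any strictly lower triangular matrix with $\|B_*\|\le1/4$. Suppose $u\in U$, $w\in T$ and $s=|(B_*)_{wu}|\in(0,1/8]$. For the design (3), the pair $(B_*,\Sigma)$ is regular, $B_*$ is the only compatible matrix, and

$$n^*(\Sigma)\ge(2s)^{-2^{L+2}}.$$

The bound also holds if the topological order is supplied to the test.

Appendix C gives the proof. The true graph need not be sparse or contain cancelling paths.

For $B_*=e_we_u^\top/8$, the covariances lie on the grid $\mathbb Z/512$, and the bound is $2^{2^{L+3}}$. At $k=2$ this equals $2^{2^p}$. Each contrast is then a sum of at most two single-target contrasts. Splitting them gives a variance shift at every node, so $B_*$ remains identified and Theorem 2 gives polynomial cost.

## 6 Separation for arbitrary designs

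**Theorem 4. Separation at bounded width.** Let $\Sigma$ be regular for a design of width at most $k$, where $2\le k\le p$. Suppose its entries lie in $Q^{-1}\mathbb Z$ for a positive integer $Q$, and every compatible matrix has $B_{wu}\ne0$. Then

$$\Delta(\Sigma)\ge(2Q)^{-2^{CK}},\qquad K=\begin{cases}p,&k=2,\\ \min\{kp\log p,p^2\},&k\ge3.\end{cases}$$

The bound does not depend on the number of cells and needs no edge-strength assumption.

Direct quantifier elimination gives $K=p^2$. To obtain the dependence on width, Appendix D converts approximate compatibility into linear relations among at most $k$ response columns. At most $p$ selected relations control all the others, and each has $O(k)$ parameters. At width two, the selected relations form a graph. Solving them along a spanning forest removes the logarithmic factor.

## 7 Exact compatibility decisions

Li decides acyclic selection among finite candidates by Horn propagation. The missing-edge query adds an enumeration that is exponential in the parent domain. The next result limits improvements of both steps.

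**Proposition 2. Decision complexity by width.** Let the covariances be rational and encoded in binary.

(a) At width one, deciding whether every compatible matrix has $B_{wu}\ne0$ is coNP-hard. This holds when every node is targeted once and a compatible matrix exists.

(b) Deciding whether a compatible matrix exists is NP-hard at width two. At width three, it is complete for the existential theory of the reals.

Appendix E gives the reductions.

## 8 Discussion

Li's restriction to single targets is what keeps the worst-case sample cost polynomial. Under regularity and fixed precision, a strong necessary edge can always be certified with polynomially many observations at width one. At width two, even unique identification of every coefficient can leave a doubly exponential cost.

These are worst-case statements. The hard designs are singular by construction, and the tests behind the upper bounds are not claimed to be efficient. For $3\le k=o(p)$, we have not closed the gap of at most a factor $\log p$ in the double logarithm.

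## Impact Statement

This work is theoretical. It cautions against treating population identification as evidence that a joint-intervention study will have useful power.

## Appendix A. Testing bounds

### A.1 Proof of Lemma 1

For Gaussian observations and $n\ge p+x$, the sample covariance satisfies

$$\|\widehat\Sigma_g-\Sigma_g\|\le C\|\Sigma_g\|\sqrt{(p+x)/n}$$

with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Put $x=\log\{40(m+1)\}$ and $\varrho=2C\sqrt{(p+x)/n}$. Report the edge if no member of $\mathcal H_0$ is within $\varrho$ of the sample covariance in every cell. This test has level $1/20$, and it has power at least $19/20$ when $2\varrho<\Delta(\Sigma)$. Also $\Delta(\Sigma)\le1$, because $(I,\dots,I)\in\mathcal H_0$. This proves (a).

For (b), the Kullback–Leibler divergence of the sample law at $\Sigma'$ from that at $\Sigma$ is

$$\frac n2\{-\tau-\log(1-\tau)\}\le\frac{n\tau^2}{4(1-\tau)}\le\frac38n\tau^2.$$

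The test requires total variation distance at least $9/20$. By Pinsker's inequality, the divergence is then at least $2(9/20)^2>3/8$. ∎

### A.2 Proof of Theorem 1

For each target set, retain a maximal linearly independent family of its contrasts. Equation (1) is linear in the contrast, so the compatible matrices are unchanged. At most $2^pp^2$ experimental cells remain, and a certificate for them is a certificate for the original design. Lemma 1(a) gives $n^*\le Cp\Delta^{-2}$, with $\Delta$ computed for the reduced design. Theorems 2 and 4, with $Q=512$ and $s=1/8$, give all the upper bounds.

Theorem 3 with $B_*=e_we_u^\top/8$ gives $\log_2\log_2N(p,k)\ge L+3$. At $k=2$ this is $p$. For $2\le k\le p/2$, we have $L\ge(k/2)(p/4)$. For larger $k$, use the construction of width $\lfloor p/2\rfloor\ge k/3$. ∎

## Appendix B. Single-target stability

### B.1 Rounding a null model

Let $(B',\Sigma')$ be a regular pair with $B'_{wu}=0$. Put

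$$\varepsilon=\max_g\|S_g-S'_g\|\le2\max_g\|\Sigma_g-\Sigma'_g\|,\qquad\eta=\sqrt{2\varepsilon/\mu}.$$

Suppose that $\eta<\min\{\nu/20,s/(80\sqrt p)\}$. Regularity of $\Sigma$ gives $s\le2$.

Write a nonzero contrast with target $j$ as $S_g=\lambda(bh^\top+hb^\top)$, with unit vectors $b,h$ and $2\lambda\ge\mu$. Let $\Pi$ project onto $(a'_j)^\perp$. By (2), $\Pi S'_g\Pi=0$. Since $\|xy^\top+yx^\top\|\ge|x||y|$,

$$\lambda|\Pi b||\Pi h|\le\|\Pi S_g\Pi\|\le\varepsilon.$$

One of the two factor lines therefore makes an angle with $a'_j$ whose sine is at most $\eta$. The projection of $a'_j$ onto this line has length at most $2$ and lies within $2\eta$ of $a'_j$. In particular, its $j$th entry is within $2\eta\le1/10$ of one. Dividing by that entry gives a candidate $x$ with $|x-a'_j|\le10\eta$.

Because $20\eta<\nu$, all nonzero contrasts with target $j$ yield the same $x$, and $x$ vanishes wherever $a'_j$ does. Replace each such column of $A'$ by its candidate, and keep the other columns. The resulting $A''$ is unit triangular in a topological order of $B'$. Its columns factor their contrasts, so $B''=I-(A'')^{-1}$ is compatible with $\Sigma$.

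We have $\|A''-A'\|\le10\eta\sqrt p\le1/4$, and hence $\|W''\|\le4$. It follows that

$$|B''_{wu}|\le\|W''(A'-A'')W'\|\le80\eta\sqrt p<s.$$

This contradicts the edge margin. The resulting lower bound on $\eta$ proves the separation in Theorem 2.

### B.2 Grid margins

The bound $\mu\ge1/Q$ is immediate. Let $S=xh^\top+hx^\top\ne0$ with $x_j=1$. If $S_{jj}\ne0$, each entry of $x$ satisfies

$$S_{jj}x_i^2-2S_{ij}x_i+S_{ii}=0.$$

If $S_{jj}=0$, then $h=Se_j$. Choosing $l$ with $S_{lj}\ne0$ gives

$$x_i=\frac{2S_{il}S_{lj}-S_{ij}S_{ll}}{2S_{lj}^2}.$$

Every candidate entry is thus algebraic of degree at most two and height $O(Q^2)$. Liouville's inequality separates distinct algebraic numbers of degree at most two and height at most $H$ by at least $(2H)^{-C}$. This gives the stated $\nu$. ∎

## Appendix C. The squaring construction

### C.1 Regularity and complete enumeration

The monomials in each form (3) involve disjoint variables, so $\|M_g\|\le1$. Also $\|W_*\|\le5/4$ and $\|A_*\|\le4/3$. Every covariance therefore has spectrum in $[5/9,13/9]$.

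For an acyclic $B$, put $V=WA_*$. Compatibility says that any two rows $r^\top,r'^\top$ of $V$ indexed outside $J_g$ satisfy $r^\top M_gr'=0$. The two rows may be equal.

The late pins force $V_{av}=0$ for $v\in T$ and $a\ne v$. The early pins force $V_{aj}=0$ for distinct $a,j\in U$. Since $V$ is invertible, $V=\Lambda(I+Y)$ with $\Lambda$ diagonal and $Y$ supported on $T\times U$. Both $W$ and $(I+Y)W_*$ have unit diagonal, so $\Lambda=I$. Conversely, every matrix

$$W=(I+Y)W_*\tag{4}$$

of this form is unit lower triangular and satisfies the pin equations.

Put $y_{i,t}=Y_{w_i,u(i,t)}$ for $0\le t\le q-1$. In every remaining cell, an untargeted row of $V$ indexed by $U$ lies in the kernel of $M_g$. An untargeted row indexed by $T$ vanishes on $J_g\cap T$. The zero and square cells therefore impose exactly

$$y_{i,0}=0,\qquad y_{i,t+1}=y_{i,t}^2\quad(1\le t\le q-2).$$

In a link cell, $j=u(i+1,0)$ and $j'=u(i+1,1)$. Its two diagonal equations are $y_{i,0}=0$ and $y_{i+1,0}=0$. Its cross equation is $y_{i+1,1}=y_{i,q-1}$.

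The solutions of all nonterminal equations thus form one curve $Y(y)$, given by

$$y_{i,0}=0,\qquad y_{i,t}=y^{\,2^{(i-1)(q-2)+t-1}}\quad(1\le t\le q-1).\tag{5}$$

Its last entry is $\zeta=y_{\ell,q-1}=y^{2^L}$, since $L=\ell(q-2)$. The terminal cell imposes $\zeta^2=0$. Hence the only solution is $Y=0$, and $B_*$ is the unique compatible matrix.

### C.2 The missing-edge model

Let $W'=(I+Y(y))W_*$. Its queried entry is

$$W'_{wu}=-(B_*)_{wu}+y-\phi(y),\qquad\phi(y)=\sum_{t=2}^{q-1}y^{2^{t-1}}(B_*)_{u(1,t),u}.$$

For $|y|\le1/4$, we have $|\phi(y)|\le y^2/\{4(1-y^2)\}\le|y|/2$. Thus $y-\phi(y)$ is at least $s$ at $y=2s$ and at most $-s$ at $y=-2s$. Some $y$ with $0<|y|\le2s$ therefore gives $W'_{wu}=0$.

In (5), the first power occurs once and each higher power occurs at most twice. Consequently

$$\|Y\|^2\le y^2+\frac{2y^4}{1-y^4}<\frac19.$$

Since $Y^2=0$, we have $A'=A_*(I-Y)$. Hence $\|W'\|\le5/3$ and $\|A'\|\le16/9$.

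In the terminal cell, replace $M_g$ by $M_g-\zeta^2e_{w_\ell}e_{w_\ell}^\top$. This diagonal matrix has norm at most one. The terminal equation becomes $y_{\ell,q-1}^2=\zeta^2$, which $W'$ satisfies. Keeping all other cells gives a regular null pair with the same topological order as $B_*$.

The changed covariance is $\Sigma_g-bb^\top$ with $b=\zeta A_*e_{w_\ell}/2$. In this cell $\Sigma_g\succeq I$, so $\tau\le|b|^2\le\zeta^2\le1/3$. Lemma 1(b) gives

$$n^*(\Sigma)\ge\zeta^{-4}\ge(2s)^{-2^{L+2}}.$$

This proves Theorem 3. ∎

## Appendix D. Sparse response relations and algebraic separation

Fix a regular null pair $(B,\Sigma')$. In this appendix, $W$ and $A$ belong to that pair. Relabel the coordinates so that they are unit lower triangular. Put $\varepsilon=\max_g\|S_g-S'_g\|$. The hypothesis of Theorem 4 gives $\varepsilon>0$, and it suffices to bound $\varepsilon$ from below uniformly.

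We have $\|S_g\|\le2$. Also $\operatorname{rank}S_g\le2k$, because compatibility makes $S_g$ congruent to a matrix supported on the union of $k$ rows and $k$ columns.

### D.1 An algebraic gap bound

**Lemma 2. Positive endpoints.** Let $\Phi(\theta,\delta)$, with $\theta\in\mathbb R^v$ and $v\ge1$, be a Boolean combination of sign conditions on integer polynomials. Suppose they have degree at most $d\ge2$ and coefficients of at most $\beta$ bits. If $\delta_0=\inf\{\delta:\exists\theta\ \Phi(\theta,\delta)\}$ is finite and positive, then $\delta_0\ge2^{-\beta d^{Cv}}$.

**Proof.** Eliminating one block of $v$ quantifiers describes the set of admissible $\delta$ by signs of univariate integer polynomials. Their coefficients have $\beta d^{O(v)}$ bits, independently of the number of conditions (Basu et al., 2006, Theorem 14.16). The boundary point $\delta_0$ is a root of one of the nonzero polynomials. Cauchy's bound on nonzero roots gives the claim. ∎

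First let $\theta$ range over unit lower triangular matrices $\widehat W$ with entries in $[-2,2]$ and $\widehat W_{wu}=0$. Require every entry of every block $[\widehat WS_g\widehat W^\top]_{-J_g,-J_g}$ to lie in $[-\delta,\delta]$. Compactness and necessity of the edge give $\delta_0>0$. The choice $\widehat W=W$ gives $\delta_0\le4\varepsilon$. Lemma 2 proves the theorem with $K=p^2$.

For the remaining bounds, write $\varepsilon=\xi^6$ and $\omega=2p\xi$. We may assume $\omega\le1$, since otherwise the bounds already hold.

### D.2 From contrasts to linear relations

**Lemma 3. Approximate factorization.** For each cell there are $p\times p$ matrices $Z_g,G_g$ such that the columns of $Z_g$ lie in the range of $S_g$, the rows of $G_g$ outside $J_g$ vanish, and

$$\|S_g-Z_g-Z_g^\top\|\le\xi^2,\qquad\|AG_g-Z_g\|\le2\xi^2.\tag{6}$$

**Proof.** Drop the index $g$, and let $\Pi$ be the projector in (2) for the null matrix $A$. Then $\|\Pi S\Pi\|\le\xi^6$. Choose an orthonormal basis $f_i$ of the range of $S$ whose images $\Pi f_i$ are mutually orthogonal. Put $\sigma_i=|\Pi f_i|$ and write $S=\sum_{i,j}M_{ij}f_if_j^\top$.

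The matrix $(\sigma_iM_{ij}\sigma_j)$ has norm $\|\Pi S\Pi\|$. The principal block of $M$ indexed by $\sigma_i>\xi^2$ therefore has norm at most $\xi^2$. Let $P$ be the orthogonal projector onto the span of the other $f_i$, so that $\|\Pi P\|\le\xi^2$. Set

$$Z=PS(I-P/2),\qquad G=W(I-\Pi)Z.$$

Then $S-Z-Z^\top=(I-P)S(I-P)$ has the norm of that principal block. Moreover, $AG-Z=-\Pi Z$ has norm at most $2\xi^2$. The columns of $(I-\Pi)Z$ lie in the span of $\{a_j:j\in J\}$, which gives the support of $G$. ∎

Call a pair $(\gamma,z)$ of corresponding columns of $G_g$ and $Z_g$ a *relation*. It satisfies $|A\gamma-z|\le2\xi^2$. The vector $\gamma$ has at most $k$ nonzero entries. The vector $z$ is described by at most $2k$ coordinates in a basis chosen among the columns of the integer matrix $QS_g$.

### D.3 Selecting at most $p$ relations

From all relation vectors $\gamma$ and the auxiliary vectors $\xi e_1,\dots,\xi e_p$, select $p$ whose matrix $\Gamma$ has the largest absolute determinant. This matrix is invertible. By Cramer's rule, every vector in the collection equals $\Gamma\lambda$ for some $\lambda\in[-1,1]^p$.

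Define $R$ to have column $z-A\gamma$ at each selected relation and column zero at each selected auxiliary vector. Put $\widetilde A=A+R\Gamma^{-1}$. Then $\widetilde A\gamma=z$ for every selected relation. Expanding $\xi e_j$ in the columns of $\Gamma$ gives $|(\widetilde A-A)e_j|\le2p\xi=\omega$.

Let $r^\top$ be row $w$ of $W$, and put $b^\top=r^\top\widetilde A$. Let $\mathcal P$ be the polytope of matrices $\widehat A$ satisfying

$$\begin{aligned}
&\widehat A\gamma=z\quad\text{for each selected relation},\qquad r^\top\widehat A=b^\top,\\
&|\widehat A_{ij}|\le3\quad(i>j),\qquad|\widehat A_{ij}-I_{ij}|\le\omega\quad(i\le j).
\end{aligned}\tag{7}$$

It contains $\widetilde A$, and its members have entries in $[-3,3]$.

For $\widehat A\in\mathcal P$, every column of $(\widehat A-A)\Gamma$ has length at most $5\sqrt p\,\xi$. Indeed, the length is at most $2\xi^2$ at a selected relation and at most $(3\sqrt p+2)\xi$ at an auxiliary vector. Every relation therefore has $|(\widehat A-A)\gamma|\le5p^{3/2}\xi$, so $\|(\widehat A-A)G_g\|\le5p^2\xi$. With (6), this gives

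$$\|S_g-\widehat AG_g-(\widehat AG_g)^\top\|\le15p^2\xi\qquad\text{for all }g.\tag{8}$$

### D.4 A defect that cannot vanish

For any $\widehat A$, let $H$ contain its columns in $J_g$, and define

$$\widehat\Pi_g=\det(H^\top H)I-H\operatorname{adj}(H^\top H)H^\top.$$

This symmetric matrix is polynomial in $\widehat A$ of degree at most $2k$, and $\widehat\Pi_gH=0$. When $H$ has full column rank, it is $\det(H^\top H)$ times the projector in (2). Hadamard's inequality and continuity give $\|\widehat\Pi_g\|\le(9p)^k$ whenever the entries of $\widehat A$ lie in $[-3,3]$.

Let $f(\widehat A,\widehat r)$ be the largest absolute value among

- the numbers $\widehat A_{ij}-I_{ij}$ with $i\le j$;
- the number $\widehat r_u$ and the entries of $\widehat r^\top\widehat A-e_w^\top$;
- the entries of all matrices $\widehat\Pi_gS_g\widehat\Pi_g$.

If $f=0$, then $I-\widehat A^{-1}$ is compatible with $\Sigma$ and omits the edge. Thus $f$ has a positive minimum on the box $\mathcal B=[-3,3]^{p^2+p}$.

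For $\widehat A\in\mathcal P$, the first group is bounded by $\omega$. The second group, at $\widehat r=r$, is bounded by $2\omega$, because $r_u=0$, $|r|\le2$ and $r^\top A=e_w^\top$. The third is bounded through (8) and $\widehat\Pi_g\widehat AG_g=0$. Hence

$$f(\widehat A,r)\le(9p)^{2k+2}\xi\qquad(\widehat A\in\mathcal P).\tag{9}$$

Suppose some pair $(\widehat A,r)$ with $\widehat A\in\mathcal P$ is a value of a rational map $\psi$ in $v=O(p^2)$ variables. Suppose its numerators and common denominator are integer polynomials of degree at most $d\le p^2+1$, with coefficients of $p^{O(1)}\log(2Q)$ bits. Apply Lemma 2 to the conditions

$$\psi(\theta)\text{ is defined},\qquad\psi(\theta)\in\mathcal B,\qquad f(\psi(\theta))\le\delta.$$

Clearing denominators by even powers gives degree $O(kd)$ and bit size $p^{O(1)}\log(2Q)$. The infimum is positive, since it is at least $\min_{\mathcal B}f$. By (9),

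$$(9p)^{2k+2}\xi\ge(2Q)^{-p^{O(1)}(2kd)^{O(v)}}.\tag{10}$$

It remains to construct such maps with small $v$ and $d$.

### D.5 General width

Choose a vertex of $\mathcal P$. It solves $p^2$ independent tight constraints from (7). Take as variables the supported entries of the selected $\gamma$, the coordinates of the selected $z$, the entries of $r$ and $b$, and $\omega$. There are $v\le3kp+2p+1$ of them.

The coefficients and right sides of the tight constraints are affine in these variables, with integer coefficients of size $O(Q)$. Cramer's rule gives a map $\psi$ with $d\le p^2+1$ and the required bit size. Equation (10) proves the theorem with $K=kp\log p$.

### D.6 Width two

Each selected $\gamma$ now has one or two nonzero entries. Regard each relation of the second kind as an edge between its two coordinates. Choose a spanning forest of this multigraph on all $p$ coordinates, with a root $o$ in each tree.

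Set $\pi_o=1$ and $d_o=0$. For a forest relation $(\gamma,z)$ joining parent $i$ to child $j$, put

$$\pi_j=-\pi_i\gamma_i/\gamma_j\ne0,\qquad\widetilde z_j=z/(\gamma_j\pi_j),\qquad d_j=d_i+\widetilde z_j.$$

The forest relations are equivalent to

$$\widehat a_j=\pi_j(\widehat a_o+d_j).\tag{11}$$

Every other constraint in (7) involves columns of only one tree. Substitution therefore identifies $\mathcal P$ with a product of polytopes, one for each root column $x=\widehat a_o$. The constraints on $x$ are of three kinds:

1. Bounds on $\pi_j\{x_l+(d_j)_l\}$, with endpoints among $\pm3$, $\pm\omega$ and $1\pm\omega$.
2. Equations $\kappa x=z-\sum_j\gamma_j\pi_jd_j$ from selected relations outside the forest, where $\kappa=\sum_j\gamma_j\pi_j$.
3. Equations prescribing $r^\top x$.

At a vertex, the normals of the tight constraints span $\mathbb R^p$. Those of the third kind are parallel, and the others are multiples of coordinate vectors. All but at most one coordinate of $x$ is therefore determined by a tight constraint of the first kind, or of the second kind with $\kappa\ne0$.

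Fix a vertex and these determining constraints. Treat the following quantities as independent variables:

- the numbers $\pi_j$, $1/\pi_j$ and the reciprocals of the nonzero $\kappa$;
- the supported entries of the selected $\gamma$;
- the at most four coordinates of each selected $z$ and each $\widetilde z_j$;
- the entries of $r$, the number $\omega$, and the exceptional coordinate of each root.

There are $O(p)$ variables. Solving the determining constraints and substituting in (11) gives a polynomial map of degree at most five, with coefficients of $O(\log(2pQ))$ bits. Its image contains the chosen vertex together with $r$. Only this containment is needed in (10), so dependencies among the variables need not be enforced. Taking $v=O(p)$ and $d=5$ proves Theorem 4 with $K=p$. ∎

## Appendix E. Decision reductions

In each reduction, take $\Sigma_0=I$ and scale every contrast by a positive rational so that its absolute row sums are at most $1/2$.

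**Proof of Proposition 2(a).** Given a Subset Sum instance with positive integers $n_1,\dots,n_q$ and goal $n_0$, use nodes $u,1,\dots,q,w$. Give target $w$ the contrast $e_we_w^\top$. Give target $j\in\{1,\dots,q\}$ the contrast

$$e_j(e_j+n_je_w)^\top+(e_j+n_je_w)e_j^\top.$$

Give target $u$ the contrast $aa^\top$, where $a=e_u+\sum_{j=1}^qe_j+n_0e_w$.

The response columns must be $a_w=e_w$, $a_u=a$ and $a_j=e_j+x_je_w$ with $x_j\in\{0,n_j\}$. Every such selection is acyclic and compatible. Inversion gives $B_{wu}=n_0-\sum_jx_j$. The edge is thus necessary exactly when the instance has no solution.

**Proof of Proposition 2(b).** Use the pin cells of Table 2 with $T=\{w\}$ and $A_*=I$. They have width two. By (4), they leave exactly the matrices $W=I+e_wy^\top$ with $y$ supported on $U$.

Take a polynomial of degree at most two in the coordinates $y_J$, and homogenize it to a quadratic form using $r_w$. A cell with this contrast and target set $J$ imposes exactly that the polynomial vanish. Indeed, the untargeted rows other than $w$ lie in the kernel of the contrast.

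For a graph, introduce variables $y_i,z_i$ at each vertex and impose

$$z_i=y_i^2,\qquad y_iz_i=y_i,\qquad y_i^2+y_iy_j+y_j^2=1\quad\text{for each edge }ij.$$

The first two equations give $y_i\in\{-1,0,1\}$. On that set, the third is equivalent to $y_i\ne y_j$. Each equation has two variables, so width two encodes three-colourability.

Width three encodes arbitrary systems of equations $x=1$, $x+y=z$ and $xy=z$. Their solvability is complete for the existential theory of the reals (see Dörfler et al., 2024, Section 2.2). For membership, combine (1) with real variables $h_i$ and the conditions that $B_{ij}=0$ or $h_j<h_i$. These conditions express acyclicity. ∎
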